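# Determining the Number of Jumps in Regression Curves of Unknown Smoothness by Sequential Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods for counting the jumps of a regression curve need a bandwidth, and the right bandwidth depends on the smoothness of the curve. We show that this knowledge is unnecessary when the design points can be chosen sequentially, and we find the exact price of lacking it. The curve is a step function plus a Hölder function with unknown exponent $\beta$ and constant $L$. It is observed $n$ times in Gaussian noise of unknown variance $\sigma^2$. For a constant $e_\beta$ defined by an approximation problem, let
$$\delta_n^\circ=L^{1/(2\beta+1)}\left(\frac{2\sigma^2\log\log n}{e_\beta^2\,n}\right)^{\beta/(2\beta+1)}.$$
One procedure, depending on $n$ only, consistently counts a bounded number of well-separated jumps of magnitude at least $(1+\epsilon)\delta_n^\circ$, for every $\beta$ and $L$. At $(1-\epsilon)\delta_n^\circ$, every sequential procedure is inconsistent for almost every $\beta$. No fixed design reaches this order, even when $\beta$ and $L$ are known. For a number $J$ of jumps growing up to a power of $n$, the factor $\log\log n$ becomes $\max(\log\log n,\log J)$, and our bounds on the magnitude agree within a factor $2^{1/(2\beta+1)}$. The required distance between jumps is also of optimal order.

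*Keywords:* Adaptation; Bandwidth selection; Jump regression; Minimax threshold; Sequential design.

## 1 Introduction

Consider the model
$$Y_i=f(t_i)+\varepsilon_i,\qquad f(t)=f_C(t)+\sum_{j=1}^{J^*}\delta_j^*\,\mathbb I(t\ge t_j^*),\qquad i=1,\dots,n, \tag{1}$$
where $t_i\in[0,1]$ and $f_C$ is continuous. The goal is to determine $J^*$.

For fixed designs, this has been done by testing (Wu and Chu, 1993), by an information criterion (Xia and Qiu, 2015), and by order-preserved sample splitting (Wang, Zou and Qiu, 2022). The last method needs no threshold or penalty. Its consistency theorem still needs a bandwidth $h$ suited to a twice differentiable curve, jumps much further apart than $h$, and magnitudes much larger than $\sqrt{\log n/(nh)}$. Wang et al. ask whether the last two conditions can be weakened. In their data example, the estimated count changes substantially with $h$.

Under a fixed design, both the dependence on smoothness and the logarithm are unavoidable (Proposition 1). A steep continuous rise looks like a jump unless many design points fall on it. In many experiments, however, one can return to a suspicious place and look more closely.

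Hall and Molchanov (2003) and Lan, Banerjee and Michailidis (2009) used sequential designs to locate a jump known to exist. Lan et al. singled out an unknown number of jumps as an open problem. Park et al. (2019) proposed sequential designs for estimating jump regression functions. The closest theory is that of Lazzaro and Pike-Burke (2025) and Graf and Thuot (2026), who studied the cost of finding a prescribed number of jumps of a piecewise constant function. In that setting there is no smooth component to hide a jump or imitate one.

We determine when $J^*$ can be recovered by a sequential design when $f_C$ has unknown Hölder smoothness. For Gaussian noise and a bounded number of well-separated jumps, the critical magnitudes are as follows.

| | Smoothness known | Smoothness unknown |
|---|---|---|
| Fixed design | at least of order $(\log n/n)^{\beta/(2\beta+1)}$ | no polynomial rate |
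| Sequential design | of order $n^{-\beta/(2\beta+1)}$ | $\{1+o(1)\}\delta_n^\circ$ |

The lower right entry is the main result. It is attained for every $\beta$, and no procedure improves on it outside a null set of $\beta$. The iterated logarithm appears because each location must be examined at about $\log n$ bandwidths. Unless false alarms at each bandwidth occur at a rate of roughly $1/\log n$, together they cover the whole interval and leave nothing to concentrate on.

Several ingredients are borrowed. Proposing candidates on one sample and checking them on another follows Wang et al. (2022). Noisy bisection goes back to Burnashev and Zigangirov (1974). In sparse recovery, adaptive sampling is known to replace the logarithm of the dimension by that of the sparsity (Castro, 2014; Malloy and Nowak, 2014). The link between exact constants and optimal recovery, and the truncated second moment method, appear in Donoho (1994), Lepski and Tsybakov (2000) and Dümbgen and Spokoiny (2001). Spokoiny (1996) found an iterated-logarithm price of adaptation in non-sequential testing.

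The new steps are a search that learns the bandwidth from the smallest jump, and a lower bound that controls an arbitrary sequential design at many bandwidths at once. The latter represents averaging operators by a martingale, in the spirit of Rota (1962).

Section 2 describes the procedure and Section 3 states the results. Assumptions and proofs are in Appendices A and B. Throughout, $\ell=\log\log n$, $\|\cdot\|$ is the norm of $L^2(\mathbb R)$, and $\asymp$ and $\gtrsim$ denote equality and inequality up to constant factors.

## 2 Methodology

For large $n$, put $m=3+\lfloor(\log\ell)^{1/3}\rfloor$ and $D=\lceil(\log n)^2\rceil$. A *cell* is a dyadic interval $(x,x+w]$.

### 2.1 Zooming in on a candidate

The routine $\mathrm{Zoom}(I,d,\omega)$ takes a cell $I=(x,x+w]$ with $(x,x+2w]\subset(0,1]$, a threshold $d>0$, and a number $\omega\ge3$. Let $R=\lceil 8\cdot4^m\omega/d^2\rceil$.

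1. Cut $I$ into $2^{m^2}$ equal cells, called generation $0$, and test each of them.
2. To test a cell $(y,y+v]$ of generation $s$, take $(s+1)R$ new responses at each of the points $y+kv$, $k=0,\dots,m$. With $\bar Y_k$ their averages, compute
$$T=\sum_{k=0}^m(-1)^k\binom mk\bar Y_k .$$
3. If $|T|<d$, drop the cell. If $|T|\ge d$ and $v>2^{-D}$, test its two halves as generation $s+1$. If $|T|\ge d$ and $v=2^{-D}$, *report* the interval $(y,y+mv]$ with magnitude $|T|$.

### 2.2 The procedure

Let $\mathcal A_m$ consist of the nonzero integer vectors $(a_k)_{|k|\le m}$ with $a_0=0$ and $|a_k|\le m$, each rescaled to unit Euclidean length. These serve as kernels. Note that $|\mathcal A_m|=\ell^{o(1)}$.

**Step 0 (Scale).** Take $\lceil\sqrt n\rceil$ responses at one point. Let $\hat\sigma$ be their standard deviation multiplied by $1+n^{-1/8}$. Divide all later responses by $\hat\sigma$.

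**Step 1 (Screening).** Let $w_0$ be the dyadic width with $\ell^{1/2}\le nw_0<2\ell^{1/2}$. Let $N$ be the largest multiple of $1/w_0$ not exceeding $n(1-1/m)$, so that $N/n\to1$. Take one response at each point $i/N$, $i=1,\dots,N$.

For a cell $I$ of width $w\ge w_0$, let $\bar Y(I)$ be the average response in $I$. For $a\in\mathcal A_m$, put
$$Z_a(I)=\sqrt{Nw}\sum_k a_k\bar Y(I+kw).$$
A cell is used only if $I+kw\subset(0,1]$ for $k=0,1$ and for all $k$ with $a_k\neq0$.

**Step 2 (Finding the smallest jump).** Make one run for each $a\in\mathcal A_m$. Go through the widths $w=w_0,2w_0,\dots,1/2$ in increasing order. For every cell of width $w$ with $|Z_a(I)|\ge\sqrt{2\ell}$, call
$$\mathrm{Zoom}(I,d_w,m),\qquad d_w=m^{-1}\sqrt{\ell/(nw)} .$$
End the run if its next test would take it beyond $n\ell^{-1/4}$ responses.

If no run reports anything, return $\hat J=0$. Otherwise let $\hat d$ be the minimum of $1$ and all reported magnitudes.

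**Step 3 (Finding the other jumps).** Make one run for each $a\in\mathcal A_m$ and each dyadic $w\in[w_0,1/2]$ with $1\le nw\hat d^{\,2}\le(\log n)^2$. For the $\lfloor\ell^{-3}/w\rfloor$ cells of width $w$ with the largest $|Z_a(I)|$, call
$$\mathrm{Zoom}(I,\ \hat d/4,\ mnw\hat d^{\,2}).$$
End the run if its next test would take it beyond $n\ell^{-2}$ responses.

**Output.** $\hat J$ is the largest number of pairwise disjoint reported intervals.

Step 3 involves $O(\ell)$ widths. Hence Steps 0, 2 and 3 use at most $n\ell^{-1/4+o(1)}=o(n/m)$ responses, and the total is at most $n$ for large $n$.

## 3 Main results

For $\beta>0$ put $r=\lceil\beta\rceil-1$. Let $\mathcal H(\beta,L)$ be the set of $r$ times differentiable functions $g$ on $\mathbb R$ with $|g^{(r)}(x)-g^{(r)}(y)|\le L|x-y|^{\beta-r}$. Define
$$e_\beta=\inf_{g\in\mathcal H(\beta,1)}\|\mathbb I_{[0,\infty)}-g\|,\qquad \Gamma_n(\delta)=\frac{n\,e_\beta^2\,\delta^{2+1/\beta}}{2\sigma^2L^{1/\beta}} .$$
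By scaling, $\Gamma_n(\delta)$ is $n/(2\sigma^2)$ times the squared distance from a step of height $\delta$ to $\mathcal H(\beta,L)$. The threshold $\delta_n^\circ$ solves $\Gamma_n(\delta)=\log\log n$. For $\beta\le1$,
$$e_\beta^2=\frac{\beta^2}{2(\beta+1)(2\beta+1)} .$$
For example, $\delta_n^\circ=(24\sigma^2L\log\log n/n)^{1/3}$ for Lipschitz curves.

Let $\mathcal F(\beta,L,J,\delta,\Delta)$ be the set of curves (1) such that $f_C\in\mathcal H(\beta,L)$, $0\le J^*\le J$, all $|\delta_j^*|\ge\delta$, and $t_{j+1}^*-t_j^*\ge\Delta$ for $0\le j\le J^*$. Here $t_0^*=0$ and $t^*_{J^*+1}=1$. The risk of a procedure is
$$\mathcal R_n(\beta,L,J,\delta,\Delta)=\sup_{f\in\mathcal F(\beta,L,J,\delta,\Delta)}\Pr{}_f(\hat J\ne J^*).$$
We write $\Pr_0$ for the law under $f\equiv0$. All results assume Gaussian noise and a sequential design as in Assumptions S.1 and S.2.

**Theorem 1.** *The procedure of Section 2 has the following properties for every $\beta,L,\sigma>0$.*

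*(i) With probability tending to one, every reported interval contains a jump, and hence $\hat J\le J^*$. This holds uniformly over $f_C\in\mathcal H(\beta,L)$ and over all finite sets of jumps, whatever their locations and magnitudes.*

*(ii) Let $J_n\ge1$ and $\lambda_n=\max(\log\log n,\ 2^{1/\beta}\log J_n)$. For each $\epsilon>0$ there is $C=C(\beta,\epsilon)$ such that, if $\delta_n\le\sigma$ and*
$$\Gamma_n(\delta_n)\ge(1+\epsilon)\lambda_n,\qquad n\Delta_n\delta_n^2\ge C\sigma^2\lambda_n,\qquad J_n(\log n)^6=O(n\delta_n^2), \tag{2}$$
*then $\mathcal R_n(\beta,L,J_n,\delta_n,\Delta_n)\to0$. Moreover, with probability tending to one uniformly over this class, every jump lies in a reported interval.*

The reported intervals have length $m2^{-D}$, which is eventually smaller than any power of $1/n$. The next theorem shows that both terms of $\lambda_n$ are needed in each of the first two conditions of (2).

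**Theorem 2.** *Fix $L,\sigma>0$ and $c\in(0,1)$. Consider any sequence of sequential procedures, which may use $L$ and $\sigma$.*

*(i) Suppose $\Pr_0(\hat J\ne0)\to0$, and fix $0<\Delta<(1-c)/2$. For each $\beta$, define $\delta_n$ by $\Gamma_n(\delta_n)=c\log\log n$. Then for Lebesgue-almost every $\beta>0$,*
$$\limsup_{n\to\infty}\mathcal R_n(\beta,L,1,\delta_n,\Delta)\ge1-\frac{c}{1-2\Delta}>0 .$$

*(ii) Fix $\beta$. Suppose $J_n\to\infty$, $J_n\Delta_n\to0$, and $J_n\le n^\gamma$ for some $\gamma<\min(\beta,1)/(2\beta+1)$. If $\Gamma_n(\delta_n)\le c\log J_n$, then $\mathcal R_n(\beta,L,J_n,\delta_n,\Delta_n)\to1$. For $\beta=1$, the same holds if $\Gamma_n(\delta_n)\le2c\log J_n$.*

*(iii) Fix $\beta$. Suppose $\Pr_0(\hat J\ne0)\to0$, $\Delta_n=n^{-\kappa}$, and $n\Delta_n\delta_n^2=2c\sigma^2\log\log n$. Then $\limsup\mathcal R_n(\beta,L,2,\delta_n,\Delta_n)\ge1-c$ for almost every $\kappa\in(0,1)$. If instead $J_n\to\infty$, $J_n\Delta_n\to0$ and $n\Delta_n\delta_n^2\le2c\sigma^2\log J_n$, then $\mathcal R_n(\beta,L,J_n,\delta_n,\Delta_n)\to1$.*

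Since $f\equiv0$ belongs to every class, Theorem 1(ii) and Theorem 2(i) give the exact threshold.

**Corollary 1.** *Let $J_n\ge1$ satisfy $\log J_n=o(\log\log n)$, and let $\Delta_n\to0$ with $\Delta_n=n^{-o(1)}$. Fix $\epsilon\in(0,1)$. The procedure of Section 2 satisfies*
$$\mathcal R_n\{\beta,L,J_n,(1+\epsilon)\delta_n^\circ,\Delta_n\}\to0\quad\text{for all }\beta,L>0 .$$
*For any sequential procedure and any $L$, the same statement with $1-\epsilon$ in place of $1+\epsilon$ is false for almost every $\beta$.*

The other three entries of the table are simpler.

**Proposition 1.** *Fix $\beta,L,\sigma$, $J\ge1$ and $\Delta\in(0,1/2)$.*

*(i) For any nonrandom design and any estimator, $\Gamma_n(\delta_n)=o(\log n)$ implies $\liminf\mathcal R_n(\beta,L,J,\delta_n,\Delta)\ge1/2$.*

*(ii) For a nonrandom design, suppose $\Pr_f(\hat J\neq0)\to0$ uniformly over $f\in\mathcal H(\beta_0,L)$. If $\delta_n=o(n^{-\beta_0/(2\beta_0+1)})$, there are $x_n\in[1/4,3/4]$ such that $\Pr_f(\hat J=0)\to1$ for $f(t)=\delta_n\mathbb I(t\ge x_n)$.*

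*(iii) Suppose $\beta,L,\sigma,\delta_n$ are known and $\Gamma_n(\delta_n)\le\log\log n$. Some sequential procedure has $\mathcal R_n(\beta,L,J,\delta_n,\Delta)\to0$ if and only if $\Gamma_n(\delta_n)\to\infty$.*

By (ii), a fixed-design method that avoids false jumps on every Hölder class misses some jump of size $n^{-c}$, for each $c>0$, even on a flat background. By (iii), a procedure tuned to one $\beta$ can beat $\delta_n^\circ$ at that $\beta$. The exceptional set in Corollary 1 therefore cannot be removed.

## 4 Concluding remarks

With a sequential design, the data can supply the bandwidth for counting jumps. For a bounded number of separated jumps, the price is a factor $\log\log n$ in sample size, with a known constant.

The results have three limitations. First, when $2^{1/\beta}\log J_n>\log\log n$ and $\beta\ne1$, our bounds on the magnitude differ by a factor of at most $2^{1/(2\beta+1)}$, about $1.15$ for $\beta=2$. We do not know the exact constant there. Second, $f_C$ must be smooth across the jumps, so for $\beta>1$ kinks are excluded. Third, the procedure is built to attain an asymptotic constant, and we make no claim about its performance at moderate $n$.

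## A Assumptions

The quantities $J_n$, $\delta_n$, $\Delta_n$ and the curve $f$ may change with $n$, whereas $\beta$, $L$ and $\sigma$ do not. Assumptions S.4–S.6 restate (2) and are used only in Theorem 1(ii).

**Assumption S.1** (*Noises*). The $\varepsilon_i$ are independent $N(0,\sigma^2)$ variables.

**Assumption S.2** (*Design*). At most $n$ responses are taken. Each $t_i\in[0,1]$ is a measurable function of the earlier observations and of randomization independent of the noise. Points may be repeated.

**Assumption S.3** (*Smoothness*). $f_C\in\mathcal H(\beta,L)$ for some $\beta,L>0$.

**Assumption S.4** (*Jump magnitudes*). All $|\delta_j^*|\ge\delta_n$, where $\delta_n\le\sigma$ and $\Gamma_n(\delta_n)\ge(1+\epsilon)\lambda_n$.

**Assumption S.5** (*Jump distance*). $\min_{0\le j\le J^*}(t^*_{j+1}-t_j^*)\ge\Delta_n\ge C\sigma^2\lambda_n/(n\delta_n^2)$.

**Assumption S.6** (*Number of jumps*). $J^*\le J_n$ and $J_n(\log n)^6=O(n\delta_n^2)$.

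Assumption S.2 is the essential departure from Wang et al. (2022). In return, no kernel or bandwidth is assumed, and the magnitudes need no upper bound. For $\beta=2$ and bounded $J_n$, their conditions require magnitudes of larger order than $(\log n/n)^{2/5}$, while Assumption S.4 allows the order $(\log\log n/n)^{2/5}$. For piecewise constant signals on an equally spaced design, Niu and Zhang (2012) required $n\Delta_n\delta_n^2>32\sigma^2\log n$. Assumption S.5 replaces $\log n$ by $\lambda_n$, whose order is necessary by Theorem 2(iii). Given Assumption S.4, Assumption S.6 holds whenever $J_n\le n^\gamma$ with $\gamma<1/(2\beta+1)$.

## B Proofs

### B.1 Proof of Theorem 1

With probability tending to one, $\sigma\le\hat\sigma\le\sigma(1+2n^{-1/8})$. We condition on such a value and rescale. This changes (2) only by factors $1+o(1)$, which we absorb into $\epsilon$ and $C$. So we set $\sigma=1$ in (2), and use only that the noise is Gaussian with variance at most one.

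We begin with three lemmas. For a finitely supported vector $a$, put
$$A(a)=\sum_{k>0}a_k,\qquad B(a)=\sup_{g\in\mathcal H(\beta,1)}\sum_ka_kg(k).$$

**Lemma S.1.** *Let $\beta>0$ and $\eta\in(0,1)$.*

*(i) $0<e_\beta<\infty$, and the formula in Section 3 holds for $\beta\le1$.*

*(ii) There is $g\in\mathcal H(\beta,1)$ such that $\varphi=\mathbb I_{[0,\infty)}-g$ has compact support, bounded variation, and $\|\varphi\|^2\le(1+\eta)e_\beta^2$.*

*(iii) There are $u_0\in(0,1]$ and $m_0\ge1$ such that, for each $u\in[u_0/2,u_0]$, some $a\in\mathcal A_{m_0}$ satisfies*
$$\sqrt u\,\{A(a)-B(a)u^\beta\}\ge(1-\eta)e_\beta .$$

*Proof.* We use the following compactness property. Suppose a sequence in $\mathcal H(\beta,1)$ is bounded at $r+1$ points that remain bounded and separated. Then its Taylor polynomials at zero are bounded, by Lagrange interpolation. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly, with $r$ derivatives, to a member of $\mathcal H(\beta,1)$. Such points exist whenever the integrals of the squares over a fixed interval, or their Riemann sums with mesh tending to zero, are bounded.

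(i) A smooth step shows that $e_\beta<\infty$. If $e_\beta=0$, compactness would give a continuous function equal to $\mathbb I_{[0,\infty)}$ almost everywhere, which is impossible.

For $\beta\le1$ and $t>0$ we have $g(t)-g(-t)\le(2t)^\beta$, so
$$\{1-g(t)\}^2+g(-t)^2\ge\tfrac12\{1-(2t)^\beta\}_+^2 .$$
Equality holds for $g(t)=\frac12+\frac12\mathrm{sign}(t)\min\{(2|t|)^\beta,1\}$, which lies in $\mathcal H(\beta,1)$ by concavity. Integration gives the formula. This $g$ also proves (ii) for $\beta\le1$.

(ii) Let $\beta>1$, and take $g$ with $\|\varphi\|^2\le(1+\eta/2)e_\beta^2$. Compactness, applied to translates, shows that $\varphi,\dots,\varphi^{(r)}$ tend to zero at $\pm\infty$.

Let $\chi_M(t)=\chi(|t|-M)$, where $\chi$ is smooth, takes values in $[0,1]$, equals one on $(-\infty,0]$, and vanishes on $[1,\infty)$. Put $g_M=\mathbb I_{[0,\infty)}-\chi_M\varphi$. Then $g_M^{(r)}=\chi_Mg^{(r)}+E_M$, where $E_M$ and $E_M'$ tend to zero uniformly as $M\to\infty$. If $\chi_M(y)\le\chi_M(x)$, then
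$$|(\chi_Mg^{(r)})(x)-(\chi_Mg^{(r)})(y)|\le|x-y|^{\beta-r}+|g^{(r)}(y)|\,|\chi_M(x)-\chi_M(y)| .$$
The last term vanishes unless $|y|>M$. Hence $g_M\in\mathcal H(\beta,1+o(1))$. Since $\|\chi_M\varphi\|\le\|\varphi\|$, a dilation by a factor $1+o(1)$ proves (ii).

(iii) Let $\mathcal C_u$ be the convex set of vectors $\{\mathbb I(k>0)-g(ku)\}_{0<|k|\le u^{-2}}$ with $g\in\mathcal H(\beta,1)$. Compactness gives
$$\liminf_{u\to0}\sqrt u\,\mathrm{dist}(0,\mathcal C_u)\ge e_\beta .$$
Choose $u_0$ such that $\sqrt u\,\mathrm{dist}(0,\mathcal C_u)>(1-\eta)e_\beta$ for $u\le u_0$. Let $a$ be the unit vector pointing to the point of the closure of $\mathcal C_u$ nearest to zero. Then
$$A(a)-B(a)u^\beta=\inf_{z\in\mathcal C_u}\langle a,z\rangle=\mathrm{dist}(0,\mathcal C_u).$$

In particular $B(a)<\infty$, so $a$ annihilates polynomials of degree at most $r$. Such vectors form a subspace defined by integer equations, on which $B$ is a finite seminorm and hence continuous. We may therefore replace $a$ by a rescaled integer vector and keep the strict inequality. That inequality persists in a neighborhood of $u$, and finitely many neighborhoods cover $[u_0/2,u_0]$. □

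The next two lemmas hold for the $m$ of Section 2, and also for any fixed $m\ge\lceil\beta\rceil$. Writing an $r$th difference as an integral of the $r$th derivative gives
$$\Big|\sum_{k=0}^m(-1)^k\binom mkf_C(y+kv)\Big|\le2^mLv^\beta . \tag{S.1}$$
Let $T^*$ be the contribution of $f-f_C$ to the statistic $T$. It is zero if $(y,y+mv]$ contains no jump. If this interval contains exactly one jump $t_j^*$, and $t_j^*\in(y+kv,y+(k+1)v]$, then
$$|T^*|=\binom{m-1}{k}|\delta_j^*| . \tag{S.2}$$
Given the past, the noise $\xi$ in a test of generation $s$ is centered Gaussian with variance at most $4^m/\{(s+1)R\}$. Therefore
$$\Pr(|\xi|\ge d/2)\le2e^{-\omega(s+1)},\qquad\Pr(|\xi|\ge d/4)\le2e^{-\omega(s+1)/4}. \tag{S.3}$$

**Lemma S.2.** *Suppose $f_C\in\mathcal H(\beta,L)$, and all calls of Zoom have $w\ge1/n$ and $d\ge1/n$. With probability tending to one uniformly in $f$, every report satisfies $T^*\ne0$ and $\frac23|T^*|\le|T|\le2|T^*|$.*

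*Proof.* For large $n$, a test at width $2^{-D}$ has generation at least $D/2$. There are at most $n$ tests. By (S.3), all tests at this width have $|\xi|<d/4$, except with probability $2ne^{-3D/8}\to0$. Also $2^mL2^{-\beta D}\le d/4$ for large $n$. By (S.1), every report then has $|T-T^*|\le d/2\le|T|/2$. □

**Lemma S.3.** *Consider an uninterrupted call $\mathrm{Zoom}(I,d,\omega)$ with $I=(x,x+w]$. Suppose the jumps are at least $w$ apart and*
$$2^{m-\beta m^2}Lw^\beta\le d/2 . \tag{S.4}$$
*Conditionally on the past, the following hold.*

*(i) If $t_j^*\in I$ and $|\delta_j^*|\ge2d$, then with probability at least $1-3e^{-\omega}$ an interval containing $t_j^*$ is reported with $|T^*|=|\delta_j^*|$.*

*(ii) Let $\nu(I)$ be the number of jumps in $(x,x+2w]$. The expected number of responses used is at most*
$$C_m(1+\omega/d^2)\{1+D^2\nu(I)\},\qquad C_m=O(m^24^m2^{m^2})=\ell^{o(1)} .$$

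*Proof.* By (S.1) and (S.4), $f_C$ contributes at most $d/2$ to every test.

(i) A tested cell containing $t_j^*$ has $|T^*|=|\delta_j^*|$, by (S.2) with $k=0$. It is therefore kept if $|\xi|<d/2$. Sum (S.3) over the generations.

(ii) In each generation, at most $m\nu(I)$ cells have a jump in $(y,y+mv]$. Any other tested cell is kept with conditional probability at most $2e^{-3}<1/8$. The expected number $n_s$ of tests in generation $s$ thus satisfies $n_{s+1}\le n_s/4+2m\nu(I)$. Hence
$$n_s\le2^{m^2}4^{-s}+3m\nu(I).$$
Multiply by the cost $(m+1)(s+1)R$ of a test and sum over $s\le D$. □

**Proof of Theorem 1–(i)**

For large $n$, all calls have $w\ge w_0\ge1/n$. In Step 2, $d_w\ge n^{-1/2}$. Reported magnitudes are at least the threshold used, so $\hat d/4\ge1/n$ in Step 3. Lemma S.2 now shows that every reported interval contains a jump. Disjoint intervals contain different jumps, so $\hat J\le J^*$. □

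**Proof of Theorem 1–(ii)**

By part (i) we may assume $J^*\ge1$. Put $\delta=\min(1,\min_j|\delta_j^*|)$. Since $\delta\ge\delta_n$, (2) holds with $\delta$ in place of $\delta_n$. Write $J=J_n$. All bounds below are uniform in $f$.

Apply Lemma S.1(iii) with $\eta$ defined by $(1-\eta)^2(1+\epsilon)=1+\epsilon/2$. Put $\lambda'=2^{-1/\beta}\lambda_n$, so that $\lambda'\ge\log J$ and $\lambda'\gtrsim\ell$. Define $h_1$ and $h_2$ by
$$\tfrac12ne_\beta^2\delta^2h_1=(1+\epsilon)\ell,\qquad\tfrac12ne_\beta^2\delta^2h_2=(1+\epsilon)\lambda' .$$
The first condition in (2) gives
$$Lh_1^\beta\le\delta,\qquad2Lh_2^\beta\le\delta . \tag{S.5}$$

For $i=1,2$, let $w_i$ be the dyadic width with $u_i=w_i/h_i\in(u_0/2,u_0]$. Let $a^{(i)}\in\mathcal A_{m_0}$ be the kernel that the lemma provides for $u_i$. For large $n$ it belongs to $\mathcal A_m$, and $w_i\ge w_0$ because $nw_i\gtrsim\ell$. If $C$ is large enough, the other two conditions in (2) give
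$$(m_0+1)w_i<\Delta_n,\qquad D^2Jw_i=O(1/\log n). \tag{S.6}$$

Call a cell $I$ of width $w$ *clean* if no cell $I+kw$ with $|k|\le m_0$ contains a jump. At each width, at most $(2m_0+1)J$ cells are not clean. A cell average of $f_C$, as a function of the position of the cell, is an average of translates of $f_C$ and so lies in $\mathcal H(\beta,L)$. Hence, for $a=a^{(i)}$ and $w_0\le w\le w_i$,
$$\begin{aligned}|\mathbb EZ_a(I)|&\le\sqrt{Nw}\,B(a)Lw^\beta&&\text{if $I$ is clean},\\|\mathbb EZ_a(I)|&\ge\sqrt{Nw}\,\{A(a)\delta-B(a)Lw^\beta\}&&\text{if $I$ contains a jump}.\end{aligned} \tag{S.7}$$
Each $Z_a(I)$ is Gaussian with variance at most one.

*Step 2 finds the smallest jump.* Consider the run with $a=a^{(1)}$, at first without its budget. Let $I_1$ be the cell of width $w_1$ containing the smallest jump. By (S.5), (S.7) and Lemma S.1(iii),
$$|\mathbb EZ_a(I_1)|\ge\sqrt{Nh_1}\,\delta\,\sqrt{u_1}\{A(a)-B(a)u_1^\beta\}\ge\sqrt{(N/n)(2+\epsilon)\ell}.$$
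So Zoom is called on $I_1$ with probability tending to one.

We have $d_{w_1}\asymp\delta/m$. For $w\le w_1$ we also have $d_w\ge d_{w_1}$ and $Lw^\beta\le\delta$. Thus, for large $n$, (S.4) holds at all these widths and $2d_{w_1}\le\delta$. By Lemma S.3(i), the smallest jump is reported, with $|T^*|=\min_j|\delta_j^*|$, with probability tending to one.

We now check that the budget lasts until width $w_1$ is finished. By (S.7), a clean cell of width $w\le w_1$ has
$$|\mathbb EZ_a(I)|=O\{(\ell w/w_1)^{1/2}\}.$$
If $w\le w_1/\ell^2$, this is $O(\ell^{-1/2})$, and Zoom is called on the cell with probability $O(e^{-\ell})=O(1/\log n)$. There are $O(\log n)$ such widths, and only $O(\log\ell)$ other widths up to $w_1$. The clean cells on which Zoom is called therefore have expected total length $O(\log\ell)$.

The cells that are not clean have total length $O(Jw_1)$, summed over these widths, and each has $\nu(I)\le1$. Since $nw\ge\ell^{1/2}$, we have $1+m/d_w^2\le\ell^{-1/2+o(1)}nw$. By Lemma S.3(ii) and (S.6), the expected cost through width $w_1$ is at most
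$$n\ell^{-1/2+o(1)}(\log\ell+D^2Jw_1)=o(n\ell^{-1/4}).$$
By Markov's inequality, the budget suffices with probability tending to one.

Finally, $m2^{-D}<\Delta_n/2$, so a reported interval contains at most one jump. By Lemma S.2 and (S.2), all reported magnitudes are at least $\frac23\min_j|\delta_j^*|$, and the one just found is at most $2\min_j|\delta_j^*|$. Hence
$$\Pr(2\delta/3\le\hat d\le2\delta)\to1 . \tag{S.8}$$

*Step 3 finds every jump.* On the event in (S.8), $nw_2\hat d^{\,2}\asymp\lambda'$. Since $\lambda'\to\infty$ and $\lambda'=O(\log n)$, the run with $a=a^{(2)}$ and $w=w_2$ is made.

Put $b=\sqrt{Nw_2}\,B(a)Lw_2^\beta$. Clean cells have $|\mathbb EZ_a(I)|\le b$. By (S.5) and (S.7), cells containing a jump have
$$|\mathbb EZ_a(I)|\ge b+\sqrt{Nw_2}\,\{A(a)\delta-2B(a)Lw_2^\beta\}\ge b+\sqrt{(N/n)(2+\epsilon)\lambda'} .$$
Except with probability $2Je^{-(1+\epsilon/4)\lambda'}\to0$, the noise in each of the latter statistics is at most $\sqrt{(2+\epsilon/2)\lambda'}$ in absolute value. They then all satisfy $|Z_a(I)|\ge b+c_1\sqrt{\lambda'}$, for some constant $c_1>0$.

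The expected number of all cells reaching this level is at most
$$2e^{-c_1^2\lambda'/2}/w_2+(2m_0+1)J=o(\ell^{-3}/w_2),$$
by $\lambda'\gtrsim\ell$ and (S.6). So, with probability tending to one, every cell containing a jump is selected.

Condition on the data before this run, on the event in (S.8). Its calls have $d\in[\delta/6,\delta/2]$ and $\omega\gtrsim m\lambda'$, and (S.4) holds. By Lemma S.3(i), the uninterrupted run misses a jump in a selected cell with probability at most $3Je^{-\omega}\to0$. Since $\omega/d^2=16mnw_2$, Lemma S.3(ii) bounds its expected cost by
$$n\ell^{o(1)}(\ell^{-3}+D^2Jw_2)=o(n\ell^{-2}).$$
The budget again suffices with probability tending to one.

Thus every jump lies in a reported interval. Intervals containing different jumps are disjoint, so $\hat J\ge J^*$. Part (i) completes the proof. □

### B.2 Proof of Theorem 2

Take $\sigma=1$. By adding unused observations, we may assume that exactly $n$ are taken. For any sequential design, the likelihood ratio of $f$ against zero is
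$$\exp\sum_{i=1}^n\{f(t_i)Y_i-f(t_i)^2/2\}.$$
The first lemma shows that no design can search many scales at once.

**Lemma S.4.** *Fix $M\ge1$, $c>0$ and $\Delta\in(0,1/2)$, and let $K=\lfloor\log n/\ell^2\rfloor$. For $k=1,\dots,K$, let $\psi_k(t)=\theta_k\varphi_k(t/h_k)$ with $\theta_k>0$. Suppose that $\varphi_k$ is supported in $[-M,M]$, has total variation at most $M$, and satisfies $\|\varphi_k\|\ge1/M$. Suppose also that, with $h_0=1$,*
$$h_k\le(\log n)^{-6}h_{k-1},\qquad n\|\psi_k\|^2/2\le c\ell .$$
*Then, uniformly over these functions, all sequential designs and all events $E$,*
$$\max_{k\le K}\ \sup_{x\in[\Delta,1-\Delta]}\Pr{}_{\psi_k(\cdot-x)}(E)\ge\Pr{}_0(E)-\frac c{1-2\Delta}-o(1).$$

*Proof.* We first construct random locations, one for each scale, at which the design has little information. Let $p_k=\psi_k^2/\|\psi_k\|^2$, a probability density. Independently of the experiment under $\Pr_0$, draw $X_1$ uniformly from $[\Delta+2Mh_1,\,1-\Delta-2Mh_1]$. Put $X_{k+1}=X_k+U_k$, where the $U_k$ are independent with densities $p_k$. Each $X_k$ lies in $[\Delta,1-\Delta]$ and has density at most $\rho=(1-2\Delta-4Mh_1)^{-1}$.

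Write $\psi_{ki}=\psi_k(t_i-X_k)$. Fix $\eta\in(0,1)$ and define
$$G=\Big\{\max_k\sum_i\psi_{ki}^2\le2(1-\eta)\ell,\quad\sum_{k<l}\sum_i|\psi_{ki}\psi_{li}|\le1/\ell\Big\}.$$
We claim that for every realized design, with probability taken over $X=(X_1,\dots,X_K)$,
$$\Pr(G^c)\le\frac{c\rho}{1-\eta}+o(1). \tag{S.9}$$

Let $q_k=p_k*p_{k+1}*\cdots*p_K$, and put
$$H_k=\frac1n\sum_ip_k(t_i-X_k),\qquad\tilde H_k=\frac1n\sum_iq_k(t_i-X_k).$$
Since $q_k=p_k*q_{k+1}$, the sequence $\tilde H_1,\dots,\tilde H_K$ is a nonnegative martingale. Its mean is at most $\rho$, so Doob's inequality gives $\Pr(\max_k\tilde H_k>y)\le\rho/y$.

The density $p_k$ has total variation $O(1/h_k)$, and $q_{k+1}$ is supported in $[-2Mh_{k+1},2Mh_{k+1}]$. Hence $\int|q_k-p_k|=O\{(\log n)^{-6}\}$, and $\mathbb E\sum_k|H_k-\tilde H_k|\to0$. Because $\sum_i\psi_{ki}^2\le2c\ell H_k$, the first requirement of $G$ fails with probability at most $c\rho/(1-\eta)+o(1)$.

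For the second requirement, note that $\theta_k=O\{\sqrt{\ell/(nh_k)}\}$. For $k<l$,
$$\mathbb E\sum_i|\psi_{ki}\psi_{li}|\le\rho n\sup|\psi_k|\int|\psi_l|=O\big(\ell\sqrt{h_l/h_k}\big)=O\{\ell(\log n)^{-3}\}.$$
The sum over pairs is $O(1/\log n)$. Markov's inequality completes the proof of (S.9).

Now fix $X$ and work under $\Pr_0$. Let $\iota_i$ indicate that both requirements of $G$ hold for the sums over the first $i$ design points. It is determined before $Y_i$ is observed. Put
$$\Lambda_k=\exp\sum_i\iota_i(\psi_{ki}Y_i-\psi_{ki}^2/2).$$
On $G$, this is the likelihood ratio of $\psi_k(\cdot-X_k)$. Gaussian exponential martingales have mean one, so
$$\mathbb E\Lambda_k=1,\qquad\mathbb E\Lambda_k\Lambda_l\le e^{1/\ell}\ \ (k\ne l),\qquad\mathbb E\Lambda_k^{1+\eta}\le e^{\eta(1-\eta^2)\ell}.$$

Let $\tau=e^{(1-\eta^2/2)\ell}$ and $\bar\Lambda=K^{-1}\sum_k\min(\Lambda_k,\tau)$. Then $\tau/K\to0$, and
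$$\mathbb E(\Lambda_k-\tau)_+\le\tau^{-\eta}\,\mathbb E\Lambda_k^{1+\eta}\le e^{-\eta^3\ell/2}.$$
Therefore $\mathbb E\bar\Lambda\to1$ and $\mathbb E\bar\Lambda^2\le e^{1/\ell}+\tau/K\to1$. So $\mathbb E|\bar\Lambda-1|\to0$ uniformly in $X$, and
$$\frac1K\sum_k\Pr{}_{\psi_k(\cdot-X_k)}(E)\ge\mathbb E\{\mathbb I(E\cap G)\bar\Lambda\}\ge\Pr{}_0(E)-\Pr{}_0(G^c)-o(1).$$
Average over $X$, apply (S.9), and let $\eta\downarrow0$. □

**Lemma S.5.** *Let $J\to\infty$. Let $\psi$ be bounded and supported in $[-v,v]$, with $Jv\to0$ and $n\|\psi\|^2/2\le c\log J$ for a fixed $c<1$. Choose $\eta>0$ such that $c'+\eta<1$, where $c'=c(1+\eta)/(1-\eta)^2$.*

*Divide $[0,1]$ into $J$ equal regions. Independently, let each region be occupied with probability $\eta/4$, and draw $x_j$ uniformly from its central part of length $(1-\eta)/J$. Let $f$ be the sum of $\psi(\cdot-x_j)$ over the occupied regions. Then any sequential procedure identifies the number of occupied regions with probability tending to zero.*

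*Proof.* For large $n$, each translate is supported inside its region. The likelihood then factorizes, so the regions are independent under the posterior. The posterior odds that region $j$ is occupied equal a constant times
$$\Lambda_j=\mathrm{ave}_x\exp\sum_i\{\psi(t_i-x)Y_i-\psi(t_i-x)^2/2\},$$
where the average is over the central part of the region.

Put $Q_j=\mathrm{ave}_x\sum_i\psi(t_i-x)^2$ and $M_j=\sum_i\{\mathrm{ave}_x\psi(t_i-x)\}Y_i$. Jensen's inequality gives $\log\Lambda_j\ge M_j-Q_j/2$. At least $\eta J$ regions receive at most $n/\{(1-\eta)J\}$ design points, and each of them has $Q_j/2\le c'\log J$.

Condition on $f$, and let region $j$ be empty. Then $\mathbb E\Lambda_j=1$, and $M_j$ is a martingale with conditionally Gaussian increments and predictable variation at most $Q_j$. Hence
$$\Pr(\Lambda_j>\log J)\le1/\log J,\qquad\Pr(M_j<-\eta\log J,\ Q_j\le2\log J)\le J^{-\eta^2/4}.$$
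With probability tending to one, at most $\eta J/4$ empty regions experience either event, and at most $\eta J/2$ regions are occupied. At least $\eta J/4$ regions then satisfy
$$J^{-c'-\eta}\le\Lambda_j\le\log J .$$

The posterior variance of the number of occupied regions therefore tends to infinity in probability. Under the posterior, this number is a sum of independent Bernoulli variables. By the Berry–Esseen theorem, its largest point probability tends to zero in probability. The expectation of that point probability bounds the success probability of any procedure. □

**Proof of Theorem 2–(i)**

Fix $\eta\in(0,1)$. For each $\beta$, take $\varphi_\beta$ from Lemma S.1(ii), and put
$$h_\beta=(\delta_n/L)^{1/\beta},\qquad\psi_\beta=\delta_n\varphi_\beta(\cdot/h_\beta).$$
For $x\in[\Delta,1-\Delta]$, the curve $\psi_\beta(\cdot-x)$ has exactly one jump and belongs to $\mathcal F(\beta,L,1,\delta_n,\Delta)$. Also $n\|\psi_\beta\|^2/2\le(1+\eta)c\ell$.

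Let $\mathcal E_M$ be the set of $\beta\in[1/M,M]$ for which $e_\beta\ge1/M$ and $\varphi_\beta$ satisfies the support and variation bounds of Lemma S.4. These sets increase to $(0,\infty)$. Uniformly on $\mathcal E_M$,
$$\log(1/h_\beta)=\frac{\log n}{2\beta+1}+O(\log\ell).$$
So there is $C_M$ such that two exponents in $\mathcal E_M$ at least $C_M\ell/\log n$ apart have bandwidths differing by a factor of at least $(\log n)^6$.

Let $\mathcal B_n$ be the set of $\beta\in\mathcal E_M$ with
$$\mathcal R_n(\beta,L,1,\delta_n,\Delta)\le1-\frac{(1+\eta)c}{1-2\Delta}-\eta .$$
Apply Lemma S.4 with $E=\{\hat J=0\}$. For large $n$, it shows that $\mathcal B_n$ cannot contain $K$ points pairwise at least $C_M\ell/\log n$ apart. Thus $\mathcal B_n$ is covered by intervals of total length at most $2KC_M\ell/\log n=O(1/\ell)$.

Consequently $\bigcap_{n\ge n_0}\mathcal B_n$ is a null set for every $n_0$. Take the union over $n_0$, over integers $M$, and over a sequence $\eta\downarrow0$. Outside this null set, the stated bound holds. □

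**Proof of Theorem 2–(ii)**

The class grows as $\delta_n$ decreases, so we may assume $\Gamma_n(\delta_n)=c\log J_n$. Take $\psi=\psi_\beta$ as above, with the tolerance in Lemma S.1(ii) small enough that $n\|\psi\|^2/2\le c_2\log J_n$ for some $c_2<1$. The bound on $\gamma$ gives $J_nh_\beta\to0$ and $J_n\delta_n\to0$. Lemma S.5 applies, and it remains to check that its curves belong to the class.

The jumps are at least $\eta/(2J_n)\ge\Delta_n$ from each other and from the endpoints. The continuous part is $f_C=-\delta_n\sum_jg\{(\cdot-x_j)/h_\beta\}$, summed over the occupied regions. It is constant on each side of $[0,1]$, so it suffices to consider $x,y\in[0,1]$.

If $[x,y]$ meets the support of at most one translate of $\psi$, the Hölder condition follows from that of $g$. Otherwise $|x-y|\gtrsim1/J_n$. For $\beta>1$, the increment of $f_C^{(r)}$ is then $O(h_\beta^{\beta-r})=o(|x-y|^{\beta-r})$. For $\beta\le1$, the increment of $f_C$ is $O(\delta_nJ_n|x-y|)=o(|x-y|^\beta)$. So $f_C\in\mathcal H(\beta,L)$ for large $n$.

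For the stronger claim at $\beta=1$, assume $\Gamma_n(\delta_n)=2c\log J_n$. Use the explicit $g$ of Lemma S.1(i) with bandwidth $\delta_n/(2L)$, and add the known function $Lt$ to every curve. Then $f_C$ has slopes $\pm L$, while $n\|\psi\|^2/2=\Gamma_n(\delta_n)/2$. Lemma S.5 applies again. □

**Proof of Theorem 2–(iii)**

Take $\psi=\delta_n\mathbb I_{[0,\Delta_n)}$, which has two jumps and $f_C=0$.

For the first claim, repeat the covering argument of part (i) with $\kappa\in[1/M,1)$ in place of $\beta$ and with bandwidth $n^{-\kappa}$. Use a fixed margin $\Delta$ in Lemma S.4, and then let this margin decrease to zero along a sequence.

For the second claim, apply Lemma S.5 with $\lfloor J_n/2\rfloor$ regions and a slightly larger $c$. Since $J_n\Delta_n\to0$, its curves belong to the class for large $n$. □

### B.3 Proof of Proposition 1

Take $\sigma=1$, $h=(\delta_n/L)^{1/\beta}$ and $\psi=\delta_n\varphi(\cdot/h)$, with $\varphi$ from Lemma S.1(ii). For every design,
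$$\int\sum_i\psi(t_i-x)^2\,dx=n\|\psi\|^2=O\{\Gamma_n(\delta_n)\}. \tag{S.10}$$

(i) By (S.10), $\sum_i\psi(t_i-x)^2=o(\log n)$ on at least half of $[\Delta,1-\Delta]$. This set contains of order $1/h$ points whose translates of $\psi$ have disjoint supports. Under $\Pr_0$, their likelihood ratios are independent, with mean one and second moment $n^{o(1)}$.

Since $1/h$ grows at least as a power of $n$, the average of these ratios tends to one in mean square. Hence some translate has $\Pr(\hat J=0)\ge\Pr_0(\hat J=0)-o(1)$, which gives the claim.

(ii) Apply (S.10) with $\beta_0$ in place of $\beta$. There are $x_n\in[1/4,3/4]$ with $\sum_i\psi(t_i-x_n)^2\to0$. The step $\delta_n\mathbb I(t\ge x_n)$ differs by $\psi(t-x_n)$ from the continuous curve $\delta_ng\{(t-x_n)/h\}\in\mathcal H(\beta_0,L)$. The total variation distance between the two laws therefore tends to zero.

(iii) Suppose $\Gamma_n(\delta_n)$ is bounded along a subsequence. Taking expectations in (S.10) gives points $x_n\in[\Delta,1-\Delta]$ for which the Kullback–Leibler divergence from $\Pr_0$ to $\Pr_{\psi(\cdot-x_n)}$ is bounded. The risk then stays away from zero along that subsequence.

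Conversely, suppose $\Gamma_n(\delta_n)\to\infty$. Take $m=\lceil\beta\rceil$, $d=\delta_n/2$ and $\omega=3+\Gamma_n(\delta_n)^{1/2}$. Let $w$ be the largest dyadic width with $2^mLw^\beta\le d/2$. Call Zoom on every cell of width $w$ except the last, stop before exceeding $n$ responses, and count disjoint reports.

By Lemma S.3(ii), the expected uninterrupted cost is
$$O\{\omega\delta_n^{-2}(w^{-1}+D^2J)\}=O\{n\omega/\Gamma_n(\delta_n)\}=o(n).$$
Lemmas S.2 and S.3(i) then give $\Pr_f(\hat J=J^*)\to1$ uniformly over the class. □
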